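# Sharp Test Error Bounds for Transductive Gradient Boosting and Application to Multi-scale Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Oono and Suzuki (2020) bounded the test error of boosted multi-scale graph neural networks (GNNs) by a training term plus a generalization gap of order $m^{-1/2}$, where $m$ is the smaller of the training and test sample sizes. We replace this gap by the optimal one. For every class of score vectors with margin dimension $d$, a predictor with training margin error $\tau$ has test error at most
$$\tau+O\left(\sqrt{\frac{\tau d\log(e/\tau)}{m}}+\frac{d\log(e+m/d)}{m}\right),$$
and neither term can be improved in general. The bound is new for i.i.d. samples too, where it answers a question of Larsen and Schalburg on voting classifiers over VC classes. For multi-scale GNNs it gives fast rates, and under an AdaBoost-type condition its complexity term does not depend on the depth. The proof chains posterior probabilities along random subsamples and uses no covering numbers.

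## 1 Introduction

A multi-scale GNN predicts from the representations at all of its depths, which protects it against over-smoothing. Oono and Suzuki [18] analyzed this architecture by treating each depth as one round of gradient boosting. Their main theorem bounds the test error under a weak learning condition (w.l.c.). Its training term is inversely proportional to the accumulated quality $\Gamma_T$ of the first $T$ weak learners. Its complexity term has order $m^{-1/2}$, and is bounded in $T$ if the contributions of the layers decay geometrically.

That gap does not shrink when boosting reduces the training error. Even for i.i.d. samples, the optimal gap for a general class was known only when the training margin error $\tau$ is zero or of constant order. The range in between matters for GNNs, because over-smoothing can stop the progress of boosting at a small positive $\tau$.

We determine the gap over the whole range. Our contributions are the following.

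- We prove a margin bound for arbitrary classes, in both the transductive and the i.i.d. setting (Theorem 1, Corollary 1), with a matching lower bound (Proposition 2).
- We deduce a test error bound for the GNNs of [18] whose gap falls to order $(\log m)/m$ as the training error vanishes (Theorem 2).
- With other surrogate losses, the training term is exponentially small in $\Gamma_T$. Under an AdaBoost-type condition, no geometric decay assumption is needed (Theorem 2, variants B and C).

The main new ingredient is Theorem 1. The optimization and Rademacher estimates that accompany it are standard.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min(a,b)$. Logarithms are natural, and $\tau\log(e/\tau)=0$ at $\tau=0$. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The convex hull of $\mathcal F\cup-\mathcal F$ is $\operatorname{absconv}\mathcal F$. The symbol $c_0$ denotes a universal constant that may differ between statements.

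## 2 Related Work

**Generalization in Transductive Settings.** The analysis in [18] uses the transductive Rademacher complexity of El-Yaniv and Pechyony [5]. Later bounds for GNNs in this framework [6, 21] also have square-root rates. Localized complexities [22, 23] give fast transductive rates, for example for kernel classes and realizable binary VC classes. Our bound needs only a dimension at the scale of the margin, which can be much smaller than the VC dimension.

**Margin Bounds for Boosting.** The margin theory of boosting began with Schapire et al. [19]. Srebro, Sridharan and Tewari [20] obtained fast rates for general classes, with extra polylogarithmic factors. For votes over a class of VC dimension $v$ at margin $\theta$, put $d=v/\theta^2$. Høgsgaard and Larsen [11] proved our bound for such votes with both logarithms replaced by $\log(m/d)(\log\log(m/d))^2$. Larsen and Schalburg obtained the optimal bound for halfspaces [13] and for votes over a finite class [14], the latter matching the lower bound of [7]. They left VC classes open. Høgsgaard [10] settled that case when $\tau=0$. Corollary 1 settles it for all $\tau$ and contains these upper bounds for votes and halfspaces.

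**Partial Concept Classes.** A class of scores with a margin defines a partial concept class [1]. For such classes, the $\varepsilon$-net theorem of Bourneuf, Charbit and Thomassé [4] treats $\tau=0$. Alon et al. [2] proved uniform convergence at rate $\sqrt{d/m}$ at the optimal scale, and Zou [24] proved this rate for a Rademacher complexity of partial classes. These two rates do not improve with $\tau$. Covers of partial classes at accuracy $\tau$ can have log-cardinality of order $d\log^2(1/\tau)$ [2], so a union bound over such a cover loses a logarithm.

**Origins of the Techniques.** Counting only fully labeled subsamples is the key step of [10]. Chaining through posterior probabilities is used for partial classes in [24], and information-theoretic chaining appears in [3]. Offset processes are studied in [16]. We add an entropy estimate for a randomly thinned agreement set, and an elementary inequality that localizes the chain. They are (6) and (7) below.

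## 3 Problem Settings

**Transductive Learning.** The nodes $V=[N]$ have fixed features $X\in\mathbb R^{N\times C}$ and labels $y_i\in\{\pm1\}$. The training set $V_{\rm train}$ is a uniformly random subset of size $M\ge1$. The other $U=N-M\ge1$ nodes form $V_{\rm test}$, and $m=M\wedge U$. For a score vector $\widehat Y\in\mathbb R^N$ and a margin $\theta>0$, define
$$\mathcal R(\widehat Y)=\frac1U\sum_{i\in V_{\rm test}}\mathbf 1\{y_i\widehat Y_i\le0\},\qquad \widehat{\mathcal R}_\theta(\widehat Y)=\frac1M\sum_{i\in V_{\rm train}}\mathbf 1\{y_i\widehat Y_i<\theta\}.$$

**Gradient Boosting.** Let $\langle u,v\rangle_M=M^{-1}\sum_{i\in V_{\rm train}}u_iv_i$, with associated seminorm $\|\cdot\|_M$. A surrogate loss $\ell$ defines the training loss $\widehat{\mathcal L}(\widehat Y)=M^{-1}\sum_{i\in V_{\rm train}}\ell(y_i\widehat Y_i)$ and the residual $r_i=-y_i\ell'(y_i\widehat Y_i)$. Starting from $\widehat Y^{(0)}=0$, round $t\in[T]$ selects $f^{(t)}\in\mathcal F^{(t)}\subset\mathbb R^N$ and sets
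$$\widehat Y^{(t)}=\widehat Y^{(t-1)}+\eta^{(t)}f^{(t)}.$$
The residual of $\widehat Y^{(t)}$ is $r^{(t)}$.

**Models.** We use the model of [18, Section 5]. Fix aggregation matrices $\tilde P^{(t)}\in\mathbb R^{N\times N}$, and put $P^{(1)}=I$ and $P^{(t)}=\tilde P^{(t)}P^{(t-1)}$. The representation at depth $t$ is $P^{(t)}XW^{(2)}\cdots W^{(t)}$, where every column of $W^{(s)}\in\mathbb R^{C\times C}$ has $\ell_1$ norm at most $\tilde C^{(s)}$.

An element of $\mathcal F^{(t)}$ is obtained by applying one $L$-layer perceptron with scalar output to each row of such a representation. The columns of its $L$ weight matrices have $\ell_1$ norm at most $\tilde B^{(t)}$. Its activation is fixed, is $1$-Lipschitz, and vanishes at $0$. Hence every $f\in\mathcal F^{(t)}$ satisfies
$$\|f\|_\infty\le w_t:=(\tilde B^{(t)})^L\Big(\prod_{s=2}^t\tilde C^{(s)}\Big)\|P^{(t)}X\|_\infty .$$
We assume $w_t>0$.

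## 4 Analysis

### 4.1 Optimization

**Definition 1 (Weak Learning Condition).** Let $\alpha_t>\beta_t\ge0$. The learner $f^{(t)}$ satisfies the w.l.c. if
$$\|f^{(t)}-\alpha_tr^{(t-1)}\|_M\le\beta_t\|r^{(t-1)}\|_M.$$
Its quality is $\gamma_t=1-\beta_t^2/\alpha_t^2$.

The condition in [18] also charges for the values of $f^{(t)}$ on test nodes, so it implies this one. We consider three variants of boosting. All their parameters are fixed before the split, and $\Gamma_T=\sum_{t=1}^T\gamma_t$.

- **(A)** Take $\ell(z)=\log(1+e^{-z})$ and $\eta^{(t)}=4/\alpha_t$. This is the algorithm of [18].
- **(B)** Take $\ell(z)=\frac12\max(1-z,0)^2$ and $\eta^{(t)}=1/\alpha_t$.
- **(C)** Take $\ell(z)=e^{-z}$, $\gamma_t\in(0,1]$ and $\eta^{(t)}=\sqrt{\gamma_t}/w_t$.

In (A) and (B), we take $T\ge2$, leave the first learner unconstrained, and set $\gamma_1=0$. The later learners must satisfy the w.l.c. The output $\widehat Y$ is the iterate $\widehat Y^{(t)}$, $t\in[T]$, with the smallest $\|r^{(t)}\|_M$.

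In (C), the output is $\widehat Y^{(T)}$, and every learner must satisfy the AdaBoost-type condition
$$\langle r^{(t-1)},f^{(t)}\rangle_M\ge\sqrt{\gamma_t}\,w_t\,\widehat{\mathcal L}(\widehat Y^{(t-1)}).\tag{1}$$

**Proposition 1.** If the required learners are found, then $\widehat{\mathcal R}_{\theta_T}(\widehat Y)\le\tau_T$, where:

| Variant | $\theta_T$ | $\tau_T$ |
|---|---|---|
| A | $1/2$ | $1\wedge 4\widehat{\mathcal L}(\widehat Y^{(1)})/\Gamma_T$ |
| B | $1/2$ | $1\wedge 8\widehat{\mathcal L}(\widehat Y^{(1)})e^{-\Gamma_T}$ |
| C | $\Gamma_T/4$ | $e^{-\Gamma_T/4}$ |

The proof, in Section A.1, follows [8, 18, 19].

**Remark 1.** Theorems 1 and 2 of [18] are printed with an additional factor $1/M$ in the training term. Their proof replaces a gradient norm by its square, and Section A.1 shows by example that the printed bounds can fail. Row A is the corrected training bound. A positive margin is also needed, since rescaling the scores changes their Rademacher complexity without changing their classification error. We compare our results with the corrected statement.

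### 4.2 Generalization

**Definition 2 (Margin Dimension).** A class $\mathcal H\subset\mathbb R^N$ *$\theta$-shatters* $S\subset V$ if, for each $S'\subset S$, some $\widehat Y\in\mathcal H$ has $y_i\widehat Y_i\le0$ on $S'$ and $y_i\widehat Y_i\ge\theta$ on $S\setminus S'$. The largest size of such a set is $d_\theta(\mathcal H)$.

Fix $\delta\in(0,1)$. For $\tau\in[0,1]$ and $d\ge1$, let
$$\mathcal E(\tau,d)=\sqrt{\frac{\tau\big(d\log(e/\tau)+\log(1/\delta)\big)}{m}}+\frac{d\log(e+m/d)+\log(1/\delta)}{m}.$$
This function is nondecreasing in both arguments, and $\mathcal E(\tau,ad)\le a\,\mathcal E(\tau,d)$ for $a\ge1$.

**Theorem 1.** Let $\mathcal H\subset\mathbb R^N$ and $\theta>0$ be fixed before the split, and let $d\ge\max(1,d_\theta(\mathcal H))$. With probability at least $1-\delta$, every $\widehat Y\in\mathcal H$ satisfies
$$\mathcal R(\widehat Y)\le\widehat{\mathcal R}_\theta(\widehat Y)+c_0\,\mathcal E\big(\widehat{\mathcal R}_\theta(\widehat Y),d\big).$$
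The same holds, under the usual measurability conditions, for a class of real functions and $m$ i.i.d. labeled examples. In that case $\mathcal R$ is the population error, and $d_\theta$ is computed over the space of labeled examples.

The proof is in Section A.2. To express the bound through Rademacher complexity, let $\varepsilon_i$ be independent uniform signs and define
$$\kappa(\mathcal F)=\sup_{S\neq\emptyset}\frac1{\sqrt{|S|}}\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\in S}\varepsilon_if_i\Big|,$$
where $S$ ranges over finite sets of nodes or examples.

**Corollary 1.** Fix $\mathcal F$ and $\kappa>0$ with $\kappa(\mathcal F)\le\kappa$. In either setting, with probability at least $1-\delta$, all $\theta>0$ and $\widehat Y\in\operatorname{absconv}\mathcal F$ satisfy
$$\mathcal R(\widehat Y)\le\widehat{\mathcal R}_\theta(\widehat Y)+c_0\,\mathcal E\big(\widehat{\mathcal R}_\theta(\widehat Y),\,1+\kappa^2/\theta^2\big).$$

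See Section A.3. A binary class of VC dimension $v\ge1$ has $\kappa(\mathcal F)=O(\sqrt v)$, by Dudley's entropy integral and the packing bound of [9]. Corollary 1 therefore gives the bound of [14] with $v$ in place of $\log|\mathcal F|$, which is the extension asked for there.

Both terms of $\mathcal E$ are necessary.

**Proposition 2.** Let $d,k,s$ be positive integers and $M=U=m=dks/2$. In each case below there are labels and a class $\mathcal H$ with $d_1(\mathcal H)=d$ such that, with probability at least $0.9$, some $\widehat Y\in\mathcal H$ has the stated properties.

1. If $k\ge3000$ and $s\ge\log k$ is even, then with $\tau=1/k$,
$$\widehat{\mathcal R}_1(\widehat Y)\le\tau,\qquad \mathcal R(\widehat Y)-\widehat{\mathcal R}_1(\widehat Y)\ge\frac1{16}\sqrt{\frac{\tau d\log(1/\tau)}m}.$$
2. If $s\ge2$ and $k=4^s$, then $\widehat{\mathcal R}_1(\widehat Y)=0$ and $\mathcal R(\widehat Y)\ge d\log(m/d)/(4m)$.

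The proof, in Section A.4, adapts the usual block construction to a random split. Compare [7] for the i.i.d. case.

## 5 Application to Multi-scale GNNs

Define
$$D^{(t)}=2^{L-1}(\tilde B^{(t)})^L\prod_{s=2}^t\tilde C^{(s)},\qquad \rho_t=\Big(\max_i\|(P^{(t)}X)_{i\cdot}\|_2\Big)\wedge\Big(\sqrt{2\log(2C)}\,\|P^{(t)}X\|_\infty\Big).$$

**Proposition 3.** We have $\kappa(\mathcal F^{(t)})\le D^{(t)}\rho_t\le2^{L-1}\sqrt{2\log(2C)}\,w_t$.

**Theorem 2.** Let $\tau_T$ be as in Proposition 1, and set
$$d_T=\begin{cases}1+\Big(\sum_{t=1}^T\eta^{(t)}D^{(t)}\rho_t\Big)^2&\text{in (A) and (B)},\\[6pt] 4^L\log(2C)\Big(\Gamma_T^{-1}\sum_{t=1}^T\sqrt{\gamma_t}\Big)^2&\text{in (C)}.\end{cases}$$
With probability at least $1-\delta$, if the required learners are found, the output satisfies
$$\mathcal R(\widehat Y)\le\tau_T+c_0\sqrt{\frac{\tau_T\big(d_T\log\frac e{\tau_T}+\log\frac1\delta\big)}m}+c_0\,\frac{d_T\log\big(e+\frac m{d_T}\big)+\log\frac1\delta}m.\tag{2}$$
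In particular, suppose that $\gamma_t\ge\gamma>0$ for all $t$ in (C), and put $d=4^L\log(2C)/\gamma$. Then
$$\mathcal R(\widehat Y)\le2e^{-\gamma T/4}+c_0\,\frac{d\log(e+m/d)+\log(1/\delta)}m.\tag{3}$$

The proofs are in Sections A.5 and A.6.

**Comparison with the Earlier Bound.** Let $\Lambda=\sum_t\eta^{(t)}D^{(t)}\rho_t\ge1$, and ignore $\delta$. When the rows of each $P^{(t)}X$ have comparable norms, the gap in [18] has order at least $\Lambda/\sqrt m$. For the same algorithm, the gap in (2) has order
$$\sqrt{\tau_T\log(e/\tau_T)}\,\frac{\Lambda}{\sqrt m}+\frac{\Lambda^2}{m}\log\Big(e+\frac m{\Lambda^2}\Big).$$
In the nontrivial range $\Lambda^2\le m$, this is never larger up to a constant. As $\tau_T\to0$, it becomes the square of $\Lambda/\sqrt m$ times a logarithm.

**Dependence on Depth.** The right side of (3) decreases strictly in $T$. It requires no decay of the weights or of the aggregation matrices. The graph enters only through condition (1).

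## 6 Practical Considerations

The event behind Theorem 2 is uniform over $\sum_t\eta^{(t)}\mathcal F^{(t)}$ and over all margins. Corollary 1 therefore remains valid after any fine-tuning that preserves the step sizes and norm constraints. The margin may be chosen after training, and the observed margin error may replace $\tau_T$. Used in this way, the bound needs no weak learning condition.

## 7 Discussion

**Scope of Optimality.** Proposition 2 concerns bounds that hold uniformly over a class, with $M=U$ and constant confidence. It does not show that a particular boosting algorithm attains them. For realizable i.i.d. data, additional voting removes the last logarithm [12]. We have not optimized the constants, which are large.

**Row Norms.** The bound in [18] uses the root mean square of the row norms of $P^{(t)}X$, whereas $\rho_t$ uses a maximum. If a few rows are much larger than the rest, the corrected earlier bound can be smaller. A union bound lets one use the better of the two.

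**Weak Learning Conditions.** As in [18], these remain assumptions. By averaging, a learner satisfying (1) exists whenever a convex combination of the available learners has margin $\sqrt{\gamma_t}\,w_t$ on every training node. We do not determine which graphs allow this at large depth.

## 8 Conclusion

We determined, up to constants, how the worst-case generalization gap depends on the margin dimension, the training margin error and the sample size. This gives fast-rate test error bounds for boosted multi-scale GNNs, and the optimal margin bound for votes over VC classes. The sharp dependence on $M$ and $U$ when $U\ll M$ is left for future work.

## Appendix A: Proof of Theorems and Propositions

### A.1 Proof of Proposition 1 and Remark 1

In (A) and (B), $\ell'$ is $A$-Lipschitz with $A=1/4$ and $A=1$, respectively. For $t\ge2$, put $u=\eta^{(t)}f^{(t)}$ and $r=r^{(t-1)}$. Since $Au=f^{(t)}/\alpha_t$, smoothness and the w.l.c. give
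$$\widehat{\mathcal L}(\widehat Y^{(t)})-\widehat{\mathcal L}(\widehat Y^{(t-1)})\le-\langle r,u\rangle_M+\frac A2\|u\|_M^2=\frac{\|Au-r\|_M^2-\|r\|_M^2}{2A}\le-\frac{\gamma_t}{2A}\|r\|_M^2.$$

In (A), summing over $t$ gives $\min_t\|r^{(t)}\|_M^2\le\widehat{\mathcal L}(\widehat Y^{(1)})/(2\Gamma_T)$. A node with margin below $1/2$ has $r_i^2\ge(1+\sqrt e)^{-2}\ge1/8$, which proves the claim.

In (B), $\|r\|_M^2=2\widehat{\mathcal L}$, so round $t$ multiplies the loss by at most $1-\gamma_t$. A node with margin below $1/2$ has loss at least $1/8$, which proves the claim.

In (C), let $p$ be the probability vector on $V_{\rm train}$ proportional to $\exp(-y_i\widehat Y^{(t-1)}_i)$, and let $g_i=y_if_i^{(t)}/w_t\in[-1,1]$. Condition (1) says $\sum_ip_ig_i\ge\sqrt{\gamma_t}$. By Hoeffding's lemma, round $t$ multiplies the loss by
$$\sum_ip_ie^{-\sqrt{\gamma_t}g_i}\le e^{-\gamma_t/2}.$$
Hence $\widehat{\mathcal R}_\theta(\widehat Y)\le e^{\theta-\Gamma_T/2}$. Take $\theta=\Gamma_T/4$. ∎

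For Remark 1, fix $T$. Take $M=U$, $C=L=1$, $\tilde P^{(t)}=I$, and all features, labels and weight bounds equal to $1$. Choose $f^{(1)}\equiv-1$ and $\alpha_1=4/(2T+1)$, so that $\widehat Y^{(1)}\equiv-(2T+1)$. In each of the $T$ later rounds of [18], the residual is a constant $r\in(0,1)$ on the training nodes. The learner $f\equiv r/2$ satisfies their condition with $\alpha=1$ and $\beta^2=1/2$, and raises every score by $2r<2$. All iterates therefore misclassify every node, while the printed bounds tend to $0$ as $M\to\infty$.

### A.2 Proof of Theorem 1

For $\mathcal C\subset\{+,-,*\}^n$ and $S\subset[n]$, let $\mathcal C_S$ be the set of restrictions $c|_S$, $c\in\mathcal C$, that contain no $*$. The VC dimension of $\mathcal C$ is the largest $|S|$ with $\mathcal C_S=\{\pm\}^S$. We use two classical facts about a class $\mathcal D\subset\{\pm\}^S$ of VC dimension at most $d$, where $d\ge1$.

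- **Sauer's lemma.** $\log|\mathcal D|\le d\big(1+\log(1+|S|/d)\big)$.
- **Haussler's lemma [9].** If $\xi$ is any random element of $\mathcal D$ and $p_i=\mathbb P(\xi_i=+\mid\xi_{S\setminus\{i\}})$, then $\sum_{i\in S}\mathbb E\,p_i(1-p_i)\le d$.

**Lemma 1.** Let $\emptyset\ne\mathcal C\subset\{+,-,*\}^n$ have VC dimension at most $d$, where $d\ge1$. For $\sigma$ uniform on $\{\pm\}^n$, put
$$a(c)=\#\{i:\sigma_i=+,\ c_i\ne+\},\qquad b(c)=\#\{i:\sigma_i=-,\ c_i=-\}.$$
Let $h(q)=d\big(1+\log(1+qn/d)\big)$. Then for $\lambda=2^{-k}$ with an integer $k\ge1$,
$$\log\mathbb E\max_{c\in\mathcal C}\exp\Big(\frac\lambda{200}\big(b(c)-a(c)\big)-\lambda^2\big(a(c)+b(c)\big)\Big)\le h(\lambda^2).$$

*Proof.* **Step 1: Change of measure.** For each $\sigma$, fix a maximizer $c=c(\sigma)$. Write $a,b$ for its counts and $F(\sigma)$ for its exponent. Let $\pi(\sigma)$ be the probability distribution proportional to $e^{F(\sigma)}$. From now on $\sigma$ has law $\pi$. Define
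$$K=\mathbb E\log(2^n\pi(\sigma))\ge0,\quad \Delta=\mathbb E(b-a),\quad \Xi=\mathbb E(a+b),\quad \Psi=K+h(\lambda^2)+\lambda^2\Xi.$$
The left side of the lemma equals $\mathbb EF-K=\lambda\Delta/200-\lambda^2\Xi-K$. It thus suffices to prove
$$\Delta\le200\,\Psi/\lambda.\tag{4}$$
We may assume $\Delta\ge0$.

**Step 2: Thinning.** Let $G=\{i:c_i=\sigma_i\}$. Take independent uniform variables $u_i\in[0,1]$, independent of $\sigma$. For $q\in(0,1/2]$, let $S=\{i\in G:u_i\le q\}$. The observation $O^q$ has $i$-th entry $\sigma_i$ if $i\in S$, and $0$ otherwise. It carries the same information as $(S,\sigma_S)$, and always $\sigma_S\in\mathcal C_S$.

Let $O^q_{-i}$ be the observation without its $i$-th entry. Suppressing $i$ and $q$ from the notation, define
$$x_\pm=\mathbb P(\sigma_i=\pm,\ i\in G\mid O^q_{-i}),\qquad z_\pm=\mathbb P(\sigma_i=\pm,\ i\notin G\mid O^q_{-i}).$$
These four numbers sum to $1$. Put
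$$s=z_++x_-,\qquad\mu=(x_-+z_-)-(x_++z_+).$$
For every $q$, we have $\sum_i\mathbb E(x_--z_+)=\Delta$ and $\sum_i\mathbb Es=\Xi$.

**Step 3: Signs in $G$ are predictable.** Since $u_i$ is independent of $(\sigma,O^q_{-i})$,
$$\mathbb P(i\in S,\ \sigma_i=\pm\mid O^q_{-i})=qx_\pm.$$
On the event $i\in S$, it follows that $\mathbb P(\sigma_i=+\mid S,\sigma_{S\setminus\{i\}})=x_+/(x_++x_-)$. Apply Haussler's lemma to $\mathcal C_S$ conditionally on $S$, and average. With $0/0=0$, this gives
$$\sum_i\mathbb E\,\frac{q\,x_+x_-}{x_++x_-}\le d,\qquad\text{hence}\qquad\sum_i\mathbb E\,x_+x_-\le\frac dq.\tag{5}$$

**Step 4: The signs remain nearly unbiased.** We claim that
$$\sum_i\mathbb E\mu^2\le40\big(K+h(q)+q^2\Xi\big).\tag{6}$$
The law of $(\sigma,S)$ is $\mathsf P(\sigma,S)=\pi(\sigma)q^{|S|}(1-q)^{|G\setminus S|}$ for $S\subset G$. Let $\nu(+)=\frac{1-q}{2-q}$ and $\nu(-)=\frac1{2-q}$. Define
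$$\mathsf Q(\sigma,S)=\Big(\frac q2\Big)^{|S|}\Big(1-\frac q2\Big)^{n-|S|}\frac1{|\mathcal C_S|}\prod_{i\notin S}\nu(\sigma_i)=\frac{2^{-n}q^{|S|}(1-q)^{\#\{i\notin S:\sigma_i=+\}}}{|\mathcal C_S|}$$
if $\sigma_S\in\mathcal C_S$, and $\mathsf Q(\sigma,S)=0$ otherwise. Its total mass is at most $1$.

Let $b'=\#\{i\in G\setminus S:\sigma_i=-\}$. On the support of $\mathsf P$ we have $|G\setminus S|-\#\{i\notin S:\sigma_i=+\}=b'-a$. Therefore
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=K+\mathbb E\log|\mathcal C_S|+\mathbb E(a-b')\log\frac1{1-q}.$$
Sauer's lemma, concavity and $\mathbb E|S|\le qn$ bound the second term by $h(q)$. Also $\mathbb E(a-b')=-\Delta+q\,\mathbb Eb\le q\Xi$, and $0\le\log\frac1{1-q}\le2q$. Thus
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le K+h(q)+2q^2\Xi.$$

Apply the chain rule for relative entropy, revealing $O^q$ first. The term for $O^q$ is nonnegative because $\mathsf Q$ has mass at most $1$. Under $\mathsf Q$, the remaining signs are conditionally independent with law $\nu$. Relative entropy with respect to a product measure is at least the sum over the marginals, so
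$$\sum_i\mathbb E\Big[\mathbf 1\{i\notin S\}\,\mathrm{KL}\big(\mathrm{Law}(\sigma_i\mid O^q)\,\|\,\nu\big)\Big]\le\mathrm{KL}(\mathsf P\|\mathsf Q).$$

Let $\psi(-)=1-q$, $\psi(+)=-1$ and $\zeta_i=\mathbf 1\{i\notin S\}\psi(\sigma_i)$. The function $\psi$ has $\nu$-mean zero and oscillation at most $2$. By Pinsker's inequality, $(\mathbb E[\zeta_i\mid O^q])^2$ is at most twice the expression in square brackets above. Jensen's inequality then gives
$$\sum_i\mathbb E\big(\mathbb E[\zeta_i\mid O^q_{-i}]\big)^2\le2\big(K+h(q)+2q^2\Xi\big).$$
Direct computation gives
$$\begin{aligned}\mathbb E[\zeta_i\mid O^q_{-i}]&=(1-q)\big(z_-+(1-q)x_-\big)-\big(z_++(1-q)x_+\big)\\&=(1-q)\mu-q\big(z_++(1-q)x_-\big).\end{aligned}$$
Since $q\le1/2$ and $s^2\le s$, we obtain $\mu^2\le8(\mathbb E[\zeta_i\mid O^q_{-i}])^2+8q^2s$. Taking expectations and summing proves (6).

**Step 5: A pointwise inequality.** Using $x_++x_-+z_++z_-=1$, we have
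$$x_--z_+-\mu s=2x_+x_--2z_+z_-,$$
$$s(1-s)=2x_+x_-+2z_+z_-+(z_+-x_-)(x_+-z_-).$$
The two factors in the last product sum to $-\mu$, so that product is at most $\mu^2/4$. Adding the identities gives
$$(x_--z_+)-\mu s+s(1-s)\le4x_+x_-+\mu^2/4.\tag{7}$$

**Step 6: Chaining.** Let $q_j=2^j\lambda^2$ for $j=0,\dots,k$, so that $q_k=\lambda$. Write $\mu_j,s_j$ for the values of $\mu,s$ at $q_j$.

For fixed $i$, both sequences are martingales in the filtration generated by $O^{q_0}_{-i},\dots,O^{q_j}_{-i}$. Indeed, given $\sigma$ and $O^{q_j}_{-i}$, the variables $u_{i'}$ at the revealed positions are independent and uniform on $[0,q_j]$. The earlier observations are therefore conditionally independent of $\sigma$ given $O^{q_j}_{-i}$. So conditioning on the whole history gives the same posterior for $\sigma$ as conditioning on its last term.

Put
$$\Phi_j=\sum_i\mathbb E\mu_js_j,\qquad \mathsf B_j=\sum_i\mathbb E\mu_j^2,\qquad \mathsf V_j=\sum_i\mathbb Es_j(1-s_j).$$
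We have $h(q_j)\le h(\lambda^2)+dj\log2\le(1+j)h(\lambda^2)$ and $q_j\le\lambda$. Hence (6) gives $\mathsf B_j\le40(1+j)\Psi$. Take expectations in (7), sum over $i$, and use (5):
$$\Delta-\Phi_j+\mathsf V_j\le\frac{4d}{q_j}+10(1+j)\Psi\le\frac{14\Psi}{q_j}.\tag{8}$$
The last step uses $d\le\Psi$ and $(1+j)q_j\le(1+k)2^{-k}\le1$.

Let $J$ be the first index with $\Phi_J\ge\Delta$, or $J=k$ if there is none. By this choice and (8),
$$\Delta\le\Phi_J+14\Psi/\lambda,\qquad \mathsf V_j\le14\Psi/q_j\quad(j<J).$$
The martingale property gives $\mathbb E\mu_{j+1}s_j=\mathbb E\mu_js_j$ and
$$\mathbb E(s_{j+1}-s_j)^2=\mathbb Es_{j+1}^2-\mathbb Es_j^2\le\mathbb Es_j(1-s_j).$$
By Cauchy–Schwarz, for $j<J$,
$$\Phi_{j+1}-\Phi_j=\sum_i\mathbb E\mu_{j+1}(s_{j+1}-s_j)\le\sqrt{\mathsf B_{j+1}\mathsf V_j}\le\sqrt{560(j+2)}\;2^{-j/2}\,\frac\Psi\lambda.$$
Likewise $\Phi_0\le\sqrt{\mathsf B_0\Xi}\le7\Psi/\lambda$, because $\Xi\le\Psi/\lambda^2$. Since $\sum_{j\ge0}\sqrt{j+2}\,2^{-j/2}<7.2$, we conclude that
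$$\Delta\le(14+7+171)\Psi/\lambda.$$
This proves (4). ∎

*Proof of Theorem 1.* **Reduction to independent signs.** Draw $\sigma$ uniformly from $\{\pm\}^m$, independently of the split. Fill the positions with $\sigma_i=+$ by distinct uniformly random training nodes, and the others by distinct uniformly random test nodes. This is possible because $m=M\wedge U$. Call the resulting sequence $v=(v_1,\dots,v_m)$.

Given $\sigma$, the law of $v$ is invariant under permutations of $V$. So $v$ is uniform among sequences of distinct nodes, and is independent of $\sigma$.

For $\widehat Y\in\mathcal H$, let $c_i$ be $+$ if the margin at $v_i$ is at least $\theta$, be $-$ if it is at most $0$, and be $*$ otherwise. Given $v$, these vectors form a class of VC dimension at most $d$. Given the split, the means of $a(c)$ and $b(c)$ are $m\widehat{\mathcal R}_\theta(\widehat Y)/2$ and $m\mathcal R(\widehat Y)/2$. Apply Jensen's inequality conditionally on the split, and then Lemma 1 conditionally on $v$, with $n=m$:
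$$\mathbb E\sup_{\widehat Y\in\mathcal H}\exp\Big(\frac m2\Big[\frac\lambda{200}(\mathcal R-\widehat{\mathcal R}_\theta)-\lambda^2(\mathcal R+\widehat{\mathcal R}_\theta)\Big]\Big)\le e^{h(\lambda^2)}.\tag{9}$$

In the i.i.d. setting, fill the positive positions using distinct random indices of the training sample, and the negative positions by fresh examples. Then $v$ is i.i.d. and independent of $\sigma$, so (9) holds again. The rest of the proof covers both settings.

**Union bound.** Let $\lambda_0=2^{-9}$. We may assume $d/m\le\lambda_0^2$, since otherwise the theorem is trivial for $c_0\ge2^{18}$. For each power of two $\lambda\in[\sqrt{d/m},\lambda_0]$, apply Markov's inequality to (9) with failure probability $\delta_\lambda=\delta d/(2\lambda^2m)$. These probabilities sum to at most $\delta$, and $\log(1/\delta_\lambda)\le\log(1/\delta)+h(\lambda^2)$.

Thus, with probability at least $1-\delta$, all these $\lambda$ and all $\widehat Y\in\mathcal H$ satisfy
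$$\mathcal R-\tau\le200\lambda(\mathcal R+\tau)+\frac{400\big(2h(\lambda^2)+\log(1/\delta)\big)}{\lambda m},\qquad\tau:=\widehat{\mathcal R}_\theta(\widehat Y).$$
Since $200\lambda\le1/2$, rearranging gives
$$\mathcal R-\tau\le800\lambda\tau+\frac{1600\big(h(\lambda^2)+\log(1/\delta)\big)}{\lambda m}.\tag{10}$$

**Choice of $\lambda$.** Note that $h(\lambda_0^2)\le2d\log(e+m/d)$. If $\tau=0$, take $\lambda=\lambda_0$. Otherwise set
$$H=d\log(e/\tau)+\log(1/\delta),\qquad\lambda_*=\sqrt{H/(\tau m)}\ge\sqrt{d/m}.$$
If $\lambda_*>\lambda_0$, again take $\lambda=\lambda_0$, and use $\lambda_0\tau\le\sqrt{\tau H/m}$.

If $\lambda_*\le\lambda_0$, take the power of two $\lambda\in[\lambda_*,2\lambda_*)$, which is at most $\lambda_0$. Since $H\ge d$,
$$h(\lambda^2)\le d\log\frac e\tau+d\log\frac{5H}d\le3H.$$
Then (10) gives $\mathcal R-\tau\le8000\sqrt{\tau H/m}$. In every case $\mathcal R-\tau\le c_0\mathcal E(\tau,d)$. ∎

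### A.3 Proof of Corollary 1

We use the standard comparison of shattering with Rademacher complexity (see [12, 20]). Suppose $\operatorname{absconv}\mathcal F$ $\theta$-shatters $S$. For each sign vector $\varepsilon$, some $\widehat Y$ in this class has $\varepsilon_i(y_i\widehat Y_i-\theta/2)\ge\theta/2$ for all $i\in S$. Summing over $i$ and averaging over $\varepsilon$ gives $\theta|S|/2\le\kappa\sqrt{|S|}$. Hence $d_\theta\le4\kappa^2/\theta^2$.

For $j\ge0$, apply Theorem 1 with margin $\theta_j=\kappa2^{-j/2}$, dimension $2^{j+2}$ and failure probability $\delta2^{-j-1}$. The additional term $\log2^{j+1}$ is at most the dimension, so it changes only $c_0$.

Given $\theta$, take the least $j$ with $\theta_j\le\theta$. Then $\widehat{\mathcal R}_{\theta_j}\le\widehat{\mathcal R}_\theta$ and $2^{j+2}\le8(1+\kappa^2/\theta^2)$. The stated properties of $\mathcal E$ finish the proof. ∎

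### A.4 Proof of Proposition 2

Let all labels be $1$. Divide $V$ into $d$ blocks, each consisting of $k$ cells of size $s$. Let $\mathcal H$ consist of the vectors that equal $0$ on at most one cell per block and $1$ elsewhere. One node from each block can be shattered, but two nodes in the same block cannot. So $d_1(\mathcal H)=d$.

Call a block *good* if one of its cells contains at least $s/2+u$ test nodes, with $u$ chosen below. First assign the nodes to the test set by independent fair coins, and let $p$ be the probability that a given block is not good. By Markov's inequality, fewer than $d/2$ blocks are good with probability at most $2p$.

The test set has size at most $m$ with probability at least $1/2$. Conditionally on this, enlarge it at random to size $m$. The result is a uniform split, and good blocks remain good. Under the uniform split, therefore, at least $d/2$ blocks are good with probability at least $1-4p$. On that event, let $\widehat Y$ vanish on one witnessing cell in each good block. Then
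$$\widehat{\mathcal R}_1(\widehat Y)\le\frac{d(s/2-u)}m\le\frac1k,\qquad\mathcal R(\widehat Y)-\widehat{\mathcal R}_1(\widehat Y)\ge\frac{ud}m.$$

For part 1, take $u=\lfloor\sqrt{s\log k}/8\rfloor$. Since $s\ge\log k\ge8$, we have $\sqrt{s\log k}/16\le u\le s/8$. For even $s$ and integer $u\in[0,s/8]$, [17, Proposition 7.3.2] states that
$$\mathbb P\big(\mathrm{Bin}(s,\tfrac12)\ge s/2+u\big)\ge\tfrac1{15}e^{-16u^2/s}.$$
Thus $p\le\exp(-k^{3/4}/15)<1/40$. Substituting $s=2m/(dk)$ proves the claim.

For part 2, take $u=s/2$. Then $p\le\exp(-k2^{-s})\le e^{-4}<1/40$. The claim follows from $\log(m/d)=\log(s4^s/2)\le2s$. ∎

### A.5 Proof of Proposition 3

We peel off the layers as in [18], on an arbitrary subset $S\subset V$. For $\mathcal J\subset\mathbb R^N$, let $\mathfrak R_S(\mathcal J)=\mathbb E\sup_{z\in\mathcal J}|\sum_{i\in S}\varepsilon_iz_i|$.

Let $\mathcal J$ be the set of columns of $Z=P^{(t)}X$. Then
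$$\mathfrak R_S(\mathcal J)\le\mathbb E\Big\|\sum_{i\in S}\varepsilon_iZ_{i\cdot}\Big\|_2\le\sqrt{|S|}\max_i\|Z_{i\cdot}\|_2.$$
The maximal inequality for $2C$ sub-Gaussian variables also gives $\mathfrak R_S(\mathcal J)\le\sqrt{2|S|\log(2C)}\,\|Z\|_\infty$. So $\mathfrak R_S(\mathcal J)\le\rho_t\sqrt{|S|}$.

Taking linear combinations with coefficients of $\ell_1$ norm at most $B$ multiplies $\mathfrak R_S$ by at most $B$. Applying a $1$-Lipschitz function that vanishes at $0$ multiplies it by at most $2$ [15, Theorem 4.12]. The class $\mathcal F^{(t)}$ is built from $\mathcal J$ by the matrices $W^{(2)},\dots,W^{(t)}$, by $L$ perceptron matrices and by $L-1$ activations. The product of the corresponding factors is $D^{(t)}$. The second inequality follows from the definitions. ∎

### A.6 Proof of Theorem 2

The class $\mathcal F=\sum_{t=1}^T\eta^{(t)}\mathcal F^{(t)}$ is fixed before the split. It contains every iterate, because $0\in\mathcal F^{(t)}$. By subadditivity and Proposition 3,
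$$\kappa(\mathcal F)\le\Lambda:=\sum_t\eta^{(t)}D^{(t)}\rho_t.$$
In (A) and (B), $1+\Lambda^2/\theta_T^2\le4d_T$. In (C), $\Lambda\le2^{L-1}\sqrt{2\log(2C)}\sum_t\sqrt{\gamma_t}$ and $d_T\ge1$, so $1+\Lambda^2/\theta_T^2\le9d_T$. Corollary 1, Proposition 1 and the properties of $\mathcal E$ give (2).

For (3), the assumption $\gamma_t\ge\gamma$ implies $\sum_t\sqrt{\gamma_t}\le\Gamma_T/\sqrt\gamma$. Hence $d_T\le d$ and $\tau_T\le e^{-\gamma T/4}$. We may assume $d\le m$, since otherwise (3) is trivial.

Put $\tau'=\max(\tau_T,d/m)$, so that $\log(e/\tau')\le2\log(e+m/d)$. By monotonicity and the AM–GM inequality, the square-root term in (2) is at most
$$\tau'+c_0^2\,\frac{d\log(e+m/d)+\log(1/\delta)}m.$$
Since $\tau'\le\tau_T+d/m$, this proves (3). ∎
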